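\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp cycle bounds for the Hadamard product of an $M$-matrix and an inverse $M$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be nonsingular $M$-matrices of order $n\ge2$, and let $\tau$ denote the minimum eigenvalue. The Fiedler--Markham inequality states that $\tau(A\circ A^{-1})\ge 2/n$. We give a form of it that is free of the order: if the digraph of $A$ has no directed cycle longer than $\ell\ge2$, then $\tau(A\circ A^{-1})\ge1/(\ell-1)$. When the restriction is placed on undirected cycles, we find the best constant for all $n$ and $\ell$. For $n\ge3$, the constant $2/n$ is best possible for a given digraph exactly when the digraph is Hamiltonian. We also find the minimum of $\tau(A\circ A^{-1})$ for given order and Jacobi spectral radius, and the minimum of $\tau(A\circ B^{-1})$ for given diagonals and given lower bounds on $\tau(A)$ and $\tau(B)$.
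\end{abstract}

\section{Introduction}

Throughout, $n\ge2$, $N=\{1,\dots,n\}$, and $\mathbf 1$ is the vector of ones. Inequalities between matrices or vectors are entrywise, $\rho$ is the spectral radius, and $A\circ B=(a_{ij}b_{ij})$ is the Hadamard product. A $Z$-matrix is a real square matrix with nonpositive off-diagonal entries. The least real part of its eigenvalues is itself an eigenvalue, denoted by $\tau$. A $Z$-matrix with $\tau\ge0$ is an $M$-matrix, and $\mathcal M_n$ is the set of nonsingular $M$-matrices of order $n$. For $A\in\mathcal M_n$ put $D_A=\diag(a_{ii})$, and let $J_A=I-D_A^{-1}A$ be the Jacobi matrix. We use the following standard facts (see \cite{BP,HJ}).
\begin{enumerate}
\item If $M$ is a $Z$-matrix and $Mz\ge\lambda z$ for some $z>0$, then $\tau(M)\ge\lambda$.
\item If $A\in\mathcal M_n$, then $A^{-1}\ge0$, $\rho(J_A)<1$, and $Ah>0$ for some $h>0$.
\item If $A,B\in\mathcal M_n$, then $A\circ B^{-1}\in\mathcal M_n$.
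\item Multiplying $A$ on either side by a positive diagonal matrix changes $A\circ A^{-1}$ by a similarity.
\end{enumerate}

The digraph $\Gamma(A)$ has vertex set $N$ and an arc $(i,j)$ whenever $i\ne j$ and $a_{ij}\ne0$. Forgetting directions gives the \emph{undirected graph} of $A$. A \emph{cycle} is a simple directed cycle with at least two vertices, unless it is called undirected. A digraph is \emph{strong} if it is strongly connected. A \emph{circulation} on a digraph is a nonnegative matrix $q$, supported on the arcs, whose $i$th row sum equals its $i$th column sum for each $i$. Every circulation is a nonnegative combination of the adjacency matrices $\chi_C$ of cycles $C$, and every integral circulation is a sum of such matrices.

For a digraph $\Gamma$ on $N$, define
\[
\gamma(\Gamma)=\inf\{\tau(A\circ A^{-1}):\ A\in\mathcal M_n,\ \Gamma(A)\subseteq\Gamma\}.
\]
By continuity, requiring $\Gamma(A)=\Gamma$ gives the same number.

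Guo, Li and Leng \cite{GLL} compare several lower bounds for $\tau(A\circ B^{-1})$ and propose another. Here we ask what the best bound is when the available data are fixed. Section 2 answers this when the data are the diagonals of $A$ and $B$ and lower bounds for $\tau(A)$ and $\tau(B)$. The extremal matrices are weighted cycles.

The rest of the paper treats the harder case $B=A$, in which unions of cycles can be worse than any single cycle. Our main result (Theorems \ref{th:main} and \ref{th:nl}) is the following. If $A\in\mathcal M_n$ and its undirected graph has no cycle longer than $\ell$, where $2\le\ell\le n$, then
\begin{equation}\label{eq:nl}
\tau(A\circ A^{-1})\ge\gamma_{n,\ell}:=\min\Big\{\frac{s+1}{s(\ell-1)+1},\ \frac{s+2}{n}\Big\},\qquad s=\Big\lfloor\frac{n-1}{\ell-1}\Big\rfloor ,
\end{equation}
and this constant is best possible for all $n$ and $\ell$. The case $\ell=n$ is the inequality conjectured by Fiedler and Markham. We also prove the sharp bound $(1-r^2)/(1-r^n)$, where $r=\rho(J_A)$. Finally, we determine $\gamma(\Gamma)$ within a factor of two for every digraph, and exactly for two classes of digraphs, one of which consists of all digraphs with a cycle of length at least $2n/3$.

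\section{The best bound for the Hadamard product of an $M$-matrix and an inverse $M$-matrix}

Let $A,B\in\mathcal M_n$ and $B^{-1}=(\beta_{ij})$. The classical estimate \cite{HJ} is
\begin{equation}\label{eq:HJ}
\tau(A\circ B^{-1})\ge\tau(A)\min_i\beta_{ii}.
\end{equation}
Huang \cite{Hu} found one that does not involve $B^{-1}$:
\begin{equation}\label{eq:Hu}
\tau(A\circ B^{-1})\ge\frac{1-\rho(J_A)\rho(J_B)}{1+\rho(J_B)^2}\min_i\frac{a_{ii}}{b_{ii}}.
\end{equation}
Later estimates, such as those in \cite{GLL,ZS}, use more entries together with Brauer's ovals.

We start with two lemmas. Write $J_B=(p_{ij})$ and
\[
F_B=(f_{ij}),\qquad f_{ij}=\frac{\beta_{ij}}{\beta_{jj}},\qquad \theta_i=1-\frac1{b_{ii}\beta_{ii}}.
\]
The first inequality in (b) below is the known path product property \cite{JS}.

\begin{lemma}\label{lem:F}
Let $B\in\mathcal M_n$.
\begin{enumerate}
\item[(a)] The sum $\sum_jp_{ij}f_{jk}$ equals $f_{ik}$ if $i\ne k$, and $\theta_i$ if $i=k$.
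\item[(b)] $f_{ij}f_{jk}\le f_{ik}$ for all $i,j,k$, and $f_{ij}f_{ji}\le\theta_i$ for $j\ne i$.
\item[(c)] If $h>0$, $y\le\mathbf 1$ and $J_Bh\le\diag(y)h$, then $f_{ij}h_j\le y_ih_i$ for $j\ne i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) restates $BB^{-1}=I$.

For (b), put $(g_{ik})=\sum_{m\ge0}J_B^m=B^{-1}D_B$, so that $g_{ik}$ is the total weight of the walks from $i$ to $k$. Splitting walks at their first visit to $j$ shows that those which visit $j$ have total weight $g_{ij}g_{jk}/g_{jj}=f_{ij}g_{jk}$. This is at most $g_{ik}$, and at most $g_{ii}-1$ if $k=i\ne j$. Now divide by $g_{kk}$.

In (c) we have $Bh\ge0$, so $h$ is a nonnegative combination of the columns of $F_B$. By (b), $f_{kj}h_j\le h_k$ for all $k$. By (a), $f_{ij}h_j=\sum_kp_{ik}f_{kj}h_j\le(J_Bh)_i\le y_ih_i$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $A,B\in\mathcal M_n$ and $E_\lambda=\diag\big(1-\lambda/(a_{ii}\beta_{ii})\big)$. If $(J_A\circ F_B)z\le E_\lambda z$ for some $z>0$, then $\tau(A\circ B^{-1})\ge\lambda$.
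\end{lemma}

\begin{proof}
This follows from fact 1 and the identity
\begin{equation}\label{eq:factor}
A\circ B^{-1}-\lambda I=D_A\,(E_\lambda-J_A\circ F_B)\diag(\beta_{ii}).\qedhere
\end{equation}
\end{proof}

Say that $x\in[0,1)^n$ \emph{bounds} $A$ if $\diag(x)-J_A$ is an $M$-matrix. For $x_i=1-a/a_{ii}$, where $0<a\le\min_i a_{ii}$, this means $\tau(A)\ge a$. For $x=r\mathbf 1$ it means $\rho(J_A)\le r$.

Let $x,y\in[0,1)^n$. For $S\subseteq N$ write $x_S=\prod_{i\in S}x_i$, and define $y_S$ likewise. For $|S|\ge2$ and $0\le w\le y_S$, let $\lambda(S,w)$ be the least positive root of
\begin{equation}\label{eq:root}
\prod_{i\in S}\Big(1-(1-w)\frac{b_{ii}}{a_{ii}}\lambda\Big)=x_Sw .
\end{equation}
As $\lambda$ increases from $0$, the left side decreases strictly from $1$ until a factor vanishes. So the root exists and is continuous in $w$, and all the factors are nonnegative at the root.

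\begin{theorem}\label{th:two}
If $A,B\in\mathcal M_n$ are bounded by $x,y\in[0,1)^n$ respectively, then
\[
\tau(A\circ B^{-1})\ge\lambda^*:=\min_{|S|\ge2}\ \min_{0\le w\le y_S}\lambda(S,w).
\]
For every choice of $x$, $y$ and the two positive diagonals, some such pair $A,B$ gives equality.
\end{theorem}

\begin{proof}
Fix $0\le\lambda<\lambda^*$. Taking $w=0$ shows that $\lambda<a_{ii}/b_{ii}$ for all $i$. Hence the diagonal entries $\eta_i=1-(1-\theta_i)\lambda b_{ii}/a_{ii}$ of $E_\lambda$ are positive.

Let $C$ be a cycle of the complete digraph on $N$, with vertex set $S$, and put $w=\prod_{(i,j)\in C}f_{ij}$. For small $\varepsilon>0$, fact 2 gives $h'>0$ with $J_Bh'\le\diag(y_i+\varepsilon)h'$. Lemma \ref{lem:F}(c) then gives $w\le y_S$ as $\varepsilon\to0$. By Lemma \ref{lem:F}(b), $w\le\theta_i$ for every $i\in S$. Therefore
\[
\prod_{i\in S}\eta_i\ge\prod_{i\in S}\Big(1-(1-w)\frac{b_{ii}}{a_{ii}}\lambda\Big)>x_Sw .
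\]
So for small $\varepsilon>0$ the numbers $m_{ij}=(x_i+\varepsilon)f_{ij}/\eta_i$, $i\ne j$, have product at most $1$ along every cycle. Let $g_i\ge1$ be their largest product along a walk starting at $i$, the trivial walk included. Then $m_{ij}g_j\le g_i$. Choose $h>0$ with $J_Ah\le\diag(x_i+\varepsilon)h$. For $z=g\circ h$ we get
\[
\big((J_A\circ F_B)z\big)_i\le\frac{\eta_ig_i}{x_i+\varepsilon}(J_Ah)_i\le\eta_iz_i .
\]
By Lemma \ref{lem:test}, $\tau(A\circ B^{-1})\ge\lambda$. Let $\lambda$ increase to $\lambda^*$.

For equality, take a minimizing pair $(S,w)$ and a cycle $C$ with vertex set $S$. Choose $0\le y_i'\le y_i$ with $\prod_{i\in S}y_i'=w$. Let $J_A$ and $J_B$ have the entries $x_i$ and $y_i'$ on each arc $(i,j)$ of $C$, and zeros elsewhere. Then $A,B\in\mathcal M_n$ are bounded by $x,y$. On $C$ we have $f_{ij}=y_i'$ and $\theta_i=w$. By \eqref{eq:factor} and \eqref{eq:root}, $\lambda^*$ is an eigenvalue of $A\circ B^{-1}$.
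\end{proof}

\begin{corollary}\label{cor:two}
If $A,B\in\mathcal M_n$, then
\begin{equation}\label{eq:twoJ}
\tau(A\circ B^{-1})\ge\min_{0\le t\le\rho(J_B)}\frac{1-t\rho(J_A)}{1-t^n}\cdot\min_i\frac{a_{ii}}{b_{ii}}.
\end{equation}
\end{corollary}

\begin{proof}
Take $x=\rho(J_A)\mathbf 1$ and $y=\rho(J_B)\mathbf 1$, and write $w=t^{|S|}$. At the root, some factor in \eqref{eq:root} is at most $t\rho(J_A)$. Since $1-w\le1-t^n$, the bound follows.
\end{proof}

\begin{example}
The bound \eqref{eq:twoJ} is never smaller than \eqref{eq:Hu}. Let $P$ be a cyclic permutation matrix of order $3$, $A=I-0.8P$ and $B=I-0.5P$. Then \eqref{eq:HJ} gives $0.2286$ and \eqref{eq:Hu} gives $0.48$. Corollary \ref{cor:two} gives $24/35\approx0.6857$, which is the exact value.
\end{example}

\section{Lower bounds for the Hadamard product of an $M$-matrix and its inverse}

For $A\in\mathcal M_n$, Fiedler, Johnson, Markham and Neumann \cite{FJMN} showed that $\tau(A\circ A^{-1})\le1$. Fiedler and Markham \cite{FM} proved the lower bound $1/n$ and conjectured
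\begin{equation}\label{eq:FM}
\tau(A\circ A^{-1})\ge\frac2n .
\end{equation}
This was established by Song \cite{So}, Yong \cite{Yo} and Chen \cite{Ch}. With $r=\rho(J_A)$, Xiang \cite{Xi} obtained
\begin{equation}\label{eq:Xi}
\tau(A\circ A^{-1})\ge\max\Big\{1-r^2,\ \frac{1+r^{1/(n+2)}}{1+(n-1)r^{1/(n+2)}}\Big\}.
\end{equation}
See \cite{ZL} for estimates that depend on individual entries, and \cite{CMS} for a recent account.

We first reduce the problem to an inequality for circulations. A \emph{distance} is a real matrix $d$ with $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. It need not be symmetric or nonnegative. The sum $d(C)$ of $d$ over the arcs of a cycle $C$ satisfies
\begin{equation}\label{eq:dC}
d(C)\ge d_{ij}+d_{ji}\ge0\qquad\text{for every arc $(i,j)$ of $C$.}
\end{equation}
For a distance $d$ and a circulation $q$, define
\[
\Delta=\sum_{i,j}q_{ij}d_{ij},\qquad \Delta^*=\sum_{i,j}q_{ij}d_{ji},\qquad
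\mu_i=\mu_i(q)=\max_{k\in N}\sum_jq_{ij}(d_{ji}+d_{ik}-d_{jk}).
\]
Each bracket is nonnegative, so $\mu_i(q)$ is nonnegative and nondecreasing in $q$. Call $c\in[0,1]^n$ \emph{admissible} for a digraph $\Gamma$ on $N$ if
\begin{equation}\label{eq:adm}
\Delta^*-\Delta\le\sum_i(1-c_i)\mu_i
\end{equation}
for every distance and every circulation on $\Gamma$.

The next proof uses the entropy form of the Perron root, in the manner of Donsker and Varadhan \cite{DV}, and Kingman's convexity argument \cite{Ki}.

\begin{lemma}\label{lem:red}
Let $A\in\mathcal M_n$, $r=\rho(J_A)$ and $0<\kappa\le1$. If $\kappa\mathbf 1$ is admissible for $\Gamma(A)$, then
\[
\tau(A\circ A^{-1})\ge\frac{1-r^2}{1-r^{2/\kappa}}\ge\kappa .
\]
\end{lemma}

\begin{proof}
Put $\xi=r^{2/\kappa}$ and $\lambda=(1-\xi^\kappa)/(1-\xi)$. This is the slope of the chord over $[\xi,1]$ of the concave function $t\mapsto t^\kappa$. So $\lambda$ is nonincreasing in $r$ and lies in $[\kappa,1]$, and $\lambda\le\kappa\xi^{\kappa-1}$ if $r>0$. We must show that $\tau(A\circ A^{-1})\ge\lambda$.

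\textbf{Case 1.} Suppose that $A$ is irreducible. Use the notation of Lemma \ref{lem:F} with $B=A$. Then $r>0$, $f_{ij}>0$, $0<\theta_i<1$, and $d_{ij}=-\log f_{ij}$ is a distance. Put $W=J_A\circ F_A$. Let $\varrho$ be the Perron root of $\diag(\theta_i^{-\kappa})W$, and let $u,z>0$ be left and right Perron vectors with $u^Tz=1$. Then
\[
q_{ij}=\varrho^{-1}u_i\theta_i^{-\kappa}p_{ij}f_{ij}z_j
\]
is a circulation on $\Gamma(A)$ with row sums $\pi_i=u_iz_i$. Put
\[
K_i=\sum_{j:\,p_{ij}>0}q_{ij}\log\frac{q_{ij}}{\pi_ip_{ij}} .
\]
When we sum over $i$, the terms $\log(z_j/z_i)$ cancel, and we obtain
\begin{equation}\label{eq:K}
\sum_iK_i=-\kappa\sum_i\pi_i\log\theta_i-\Delta-\log\varrho .
\end{equation}
By Jensen's inequality, for all $i$ and $k$,
\[
K_i+\sum_jq_{ij}d_{jk}\ge-\pi_i\log\sum_jp_{ij}f_{jk}.
\]
By Lemma \ref{lem:F}(a), the right side is at least $\pi_id_{ik}$ for every $k$, and it equals $-\pi_i\log\theta_i$ for $k=i$. Hence
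\[
K_i+\sum_jq_{ij}d_{ji}\ge\max\{\mu_i,\,-\pi_i\log\theta_i\}\ge(1-\kappa)\mu_i-\kappa\pi_i\log\theta_i .
\]
Summing over $i$ and using \eqref{eq:K} and \eqref{eq:adm} gives
\[
\log\varrho\le\Delta^*-\Delta-(1-\kappa)\sum_i\mu_i\le0 .
\]
Thus $(Wz)_i\le\theta_i^\kappa z_i$ for all $i$.

Let $h>0$ satisfy $J_Ah=rh$. By Lemma \ref{lem:F}(c), $W(h\circ h)\le r^2(h\circ h)$. Put $\sigma=\lambda\xi^{1-\kappa}\in(0,\kappa]$, $t=\sigma/\kappa$ and $v_i=z_i^th_i^{2(1-t)}$. H\"older's inequality and the weighted arithmetic--geometric mean inequality give
\[
\frac{(Wv)_i}{v_i}\le\theta_i^{\kappa t}r^{2(1-t)}=\xi^\kappa\Big(\frac{\theta_i}{\xi}\Big)^{\sigma}
\le\xi^\kappa\Big(1-\sigma+\sigma\frac{\theta_i}{\xi}\Big)=1-\lambda(1-\theta_i).
\]
This says that $Wv\le E_\lambda v$, and Lemma \ref{lem:test} applies.

\textbf{Case 2.} Suppose that $A$ is reducible, and put it in Frobenius normal form. Then $\tau(A\circ A^{-1})$ is the least of the numbers $\tau(A'\circ A'^{-1})$, where $A'$ runs over the diagonal blocks. A block of order one contributes $1$. Let $A'$ be a larger block, with index set $S$. A distance on $S$ extends to $N$ as $d_{\phi(i)\phi(j)}$, where $\phi:N\to S$ fixes each point of $S$. This extension does not change $\mu_i(q)$ for circulations within $S$, so the constant $\kappa$ is admissible for $\Gamma(A')$. Since $\rho(J_{A'})\le r$, Case 1 gives the result.
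\end{proof}

It remains to find admissible vectors. Put $\Lambda=\sum_i\mu_i-\Delta^*$, so that \eqref{eq:adm} reads
\begin{equation}\label{eq:adm2}
\sum_ic_i\mu_i\le\Lambda+\Delta .
\end{equation}

\begin{lemma}\label{lem:mu}
For every $i$ we have $\mu_i\le\Lambda$ and $\mu_i\le\sum_jq_{ij}(d_{ij}+d_{ji})$.
\end{lemma}

\begin{proof}
Fix $k$. Since $q$ is a circulation, $\Delta^*=\sum_{i,j}q_{ij}(d_{ji}+d_{ik}-d_{jk})$. The terms with $i=k$ vanish, so $\Delta^*\le\sum_{i\ne k}\mu_i$, that is, $\mu_k\le\Lambda$. The second claim follows from $d_{ik}-d_{jk}\le d_{ij}$.
\end{proof}

For a family $\mathcal F$ of cycles, let $V(\mathcal F)$ be the set of vertices that it covers. Write $c(S)=\sum_{i\in S}c_i$. The arc lengths in the next proof are a fractional analogue of the coherent cyclic orders of Bessy and Thomass\'e \cite{BT}, which Seb\H{o} \cite{Se} combined with network flows.

\begin{lemma}\label{lem:round}
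Let $c\in[0,1]^n$. If $c(V(\mathcal F))\le|\mathcal F|+1$ for every family $\mathcal F$ of cycles of $\Gamma$, then $c$ is admissible for $\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:dC}, $\Delta\ge0$. If $\Lambda=0$, then all the $\mu_i$ vanish and \eqref{eq:adm2} holds. Otherwise scale $q$ so that $\Lambda=1$. Then $\mu_i\le1$ for all $i$.

Among the decompositions $q=\sum_C\nu_C\chi_C$ with $\nu_C\ge0$, choose one that maximizes $\sum_C\nu_C$. Linear programming duality gives real arc lengths $l_{ij}$ such that every cycle $C$ of $\Gamma$ has length $l(C)\ge1$, with equality when $\nu_C>0$. Consider the new circulation
\[
x=\sum_C\nu_C\,d(C)\,\chi_C,\qquad x_i=\sum_jx_{ij}.
\]
By the choice of $l$, by \eqref{eq:dC} and by Lemma \ref{lem:mu},
\[
\sum_{i,j}l_{ij}x_{ij}=\sum_C\nu_Cd(C)=\Delta,\qquad x_i\ge\sum_jq_{ij}(d_{ij}+d_{ji})\ge\mu_i .
\]

The circulations $X$ with $\lfloor x_{ij}\rfloor\le X_{ij}\le\lceil x_{ij}\rceil$ and with row sums $\lfloor x_i\rfloor\le X_i\le\lceil x_i\rceil$ form a polytope containing $x$. Its extreme points are integral. Indeed, after each vertex is split into an arc it is an ordinary circulation polytope with integer bounds, and the incidence matrix of a digraph is totally unimodular \cite{Sc}. So $x$ is the mean of a random integral circulation $X$ in this polytope, and
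\[
\Pr(X_i\ge1)=\min\{1,x_i\}\ge\mu_i .
\]
Write $X$ as a sum of cycles. Each has length at least $1$, so there are at most $\sum l_{ij}X_{ij}$ of them. They cover $\{i:X_i\ge1\}$. The hypothesis now gives
\[
\sum_ic_i\mu_i\le\mathbb E\,c(\{i:X_i\ge1\})\le1+\mathbb E\sum_{i,j}l_{ij}X_{ij}=\Lambda+\Delta .\qedhere
\]
\end{proof}

The \emph{blocks} of $\Gamma$ are the bridges and the maximal $2$-connected subgraphs of its undirected graph, each taken with its arcs. Every cycle lies in one block. Call a nonempty family of cycles \emph{linked} if any two members are joined by a chain of members in which consecutive cycles share a vertex or lie in the same block.

\begin{lemma}\label{lem:block}
Let $c\in[0,1]^n$. If $c(V(\mathcal F))\le|\mathcal F|+1$ for every linked family $\mathcal F$ in $\Gamma$, then $c$ is admissible for $\Gamma$.
\end{lemma}

\begin{proof}
We use induction on the number of blocks. If there are none, then $q=0$. Otherwise choose a block $\Gamma''$ and a vertex $a$ of it such that no other vertex of $\Gamma''$ belongs to another block. Let $\Gamma'$ be the union of the other blocks. We regard both as digraphs on $N$.

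Let $\delta$ be the largest of $0$ and the numbers $c(V(\mathcal F)\setminus\{a\})-|\mathcal F|$, where $\mathcal F$ runs over the families in $\Gamma''$ that cover $a$. All nonempty families in $\Gamma''$ are linked, so $c_a+\delta\le1$. Let $c'$ and $c''$ agree with $c$, except that
\[
c'_a=c_a+\delta,\qquad c''_a=1-\delta .
\]
By the choice of $\delta$ and Lemma \ref{lem:round}, $c''$ is admissible for $\Gamma''$.

The vector $c'$ satisfies the hypothesis for $\Gamma'$. We need only check this when $\delta>0$, for a linked family $\mathcal F'$ in $\Gamma'$ that covers $a$. If $\mathcal F$ attains $\delta$, then $\mathcal F\cup\mathcal F'$ is linked, so
\[
c'(V(\mathcal F'))=c(V(\mathcal F\cup\mathcal F'))-|\mathcal F|\le|\mathcal F'|+1 .
\]
By induction, $c'$ is admissible for $\Gamma'$.

A circulation $q$ on $\Gamma$ is a sum $q'+q''$ of circulations on $\Gamma'$ and $\Gamma''$. For $i\ne a$, at most one of them has a nonzero $i$th row, so $\mu_i(q')+\mu_i(q'')=\mu_i(q)$. At $a$, monotonicity gives
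\[
(1-c'_a)\mu_a(q')+(1-c''_a)\mu_a(q'')\le(1-c_a)\mu_a(q).
\]
Adding \eqref{eq:adm} for $(q',c')$ and for $(q'',c'')$ proves it for $(q,c)$.
\end{proof}

Define
\[
\gamma_-(\Gamma)=\min_{\mathcal F\ \mathrm{linked}}\frac{|\mathcal F|+1}{|V(\mathcal F)|},
\]
with $\gamma_-(\Gamma)=1$ if $\Gamma$ has no cycle. Clearly $2/n\le\gamma_-(\Gamma)\le1$.

\begin{theorem}\label{th:main}
Let $A\in\mathcal M_n$, $r=\rho(J_A)$ and $\Gamma(A)\subseteq\Gamma$. Then
\begin{equation}\label{eq:main}
\tau(A\circ A^{-1})\ge\frac{1-r^2}{1-r^{2/\kappa}}\ge\kappa
\end{equation}
holds with $\kappa=\gamma_-(\Gamma)$. If $\Gamma$ has no directed cycle longer than $\ell\ge2$, it also holds with
\begin{equation}\label{eq:dir}
\kappa=\frac{n+\ell-2}{n(\ell-1)}\ge\frac1{\ell-1}.
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from Lemmas \ref{lem:block} and \ref{lem:red}.

For the second, sum \eqref{eq:dC} over the arcs of a cycle $C$ to get $\sum_{(i,j)\in C}d_{ji}\le(\ell-1)d(C)$. Hence $\Delta^*\le(\ell-1)\Delta$. Put $\Sigma=\sum_i\mu_i=\Lambda+\Delta^*$. By Lemma \ref{lem:mu}, $\Lambda\ge\Sigma/n$, so
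\[
\Lambda+\Delta\ge\Lambda+\frac{\Sigma-\Lambda}{\ell-1}\ge\frac{n+\ell-2}{n(\ell-1)}\,\Sigma .
\]
This is \eqref{eq:adm2} for $c=\kappa\mathbf 1$, and Lemma \ref{lem:red} applies.
\end{proof}

\begin{corollary}\label{cor:r}
For $0\le r<1$,
\[
\min\{\tau(A\circ A^{-1}):\ A\in\mathcal M_n,\ \rho(J_A)=r\}=\frac{1-r^2}{1-r^n}.
\]
\end{corollary}

\begin{proof}
Take $\ell=n$ in \eqref{eq:dir}, so that $\kappa=2/n$. Equality holds for the known example $A=I-rP$, where $P$ is a cyclic permutation matrix (see \cite{CMS}), because then $A\circ A^{-1}=(I-r^2P)/(1-r^n)$.
\end{proof}

\begin{remark}
Since it is attained, this bound is at least as large as every valid bound in terms of $n$ and $r$ alone, including \eqref{eq:FM} and \eqref{eq:Xi}.
\end{remark}

\begin{example}
Take $50$ directed triangles with one common vertex, so that $n=101$ and $\ell=3$. Let $P$ be the transition matrix of the simple random walk on this digraph, and let $A=I-rP$ with $r=0.9999$. Put $u=r^3$ and $\theta=u/(50-49u)$. By \eqref{eq:factor}, $\tau(A\circ A^{-1})$ is the least root of
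\[
\big(1-\lambda(1-u)\big)\big(1-\lambda(1-\theta)\big)^2=u\theta ,
\]
which is $0.5068$ to four places. Both \eqref{eq:FM} and \eqref{eq:Xi} give $0.0198$, while Theorem \ref{th:main} gives $0.5050$. The true value is below $2/3$, so one cannot simply replace $n$ by $\ell$ in \eqref{eq:FM}.
\end{example}

\section{The limit at a singular $M$-matrix}

For $n\ge3$, Xiang \cite{Xi} showed that $\tau(A\circ A^{-1})$ can approach $2/n$ only if $\rho(J_A)\to1$. Chauhan, Mondal and Sushmitha \cite{CMS} showed that the converse fails. They also computed the limit for $I-rP$ as $r\to1$, where $P$ is a permutation matrix. We now treat an arbitrary irreducible singular $M$-matrix. This will show that the bounds of Section 3 are sharp in the cases stated in Section 5.

Write $v(H)$ and $e(H)$ for the numbers of vertices and arcs of a digraph $H$. The random subdigraph below is a variant of the first-entrance tree of Aldous \cite{Al} and Broder \cite{Br}, in which each vertex has its own starting time.

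\begin{theorem}\label{th:sing}
Let $A$ be an irreducible singular $M$-matrix of order $n$, and put $A_t=A+tI$. There is a random strong spanning subdigraph $H$ of $\Gamma(A)$ such that
\[
\lim_{t\downarrow0}\tau(A_t\circ A_t^{-1})=\frac{\mathbb E\,e(H)-n+2}{n}.
\]
Over all such $A$ with a given strong digraph $\Gamma$, the infimum of this limit is $(m-n+2)/n$, where $m$ is the least number of arcs in a strong spanning subdigraph of $\Gamma$.
\end{theorem}

\begin{proof}
Scale the rows and columns of $A$ by its positive left and right null vectors. By fact 4, we may replace $A_t$ by $L_t=L+tD$. Here $D$ is a positive diagonal matrix, normalized to have trace $1$, and $L=\diag(\pi)-q$, where $q$ is a circulation with support $\Gamma(A)$ and row sums $\pi_i$. Since $0$ is a simple eigenvalue of $A$, there is an expansion
\[
L_t^{-1}=t^{-1}\mathbf 1\mathbf 1^T+Z+O(t),\qquad\text{with}\quad LZ=I-D\mathbf 1\mathbf 1^T .
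\]
Hence $t(L_t\circ L_t^{-1})=L+t(D+L\circ Z)+O(t^2)$. The eigenvalue $0$ of $L$ is simple, with left and right eigenvector $\mathbf 1$, and the other eigenvalues have positive real parts. By first-order perturbation theory, the limit equals
\[
\frac1n\mathbf 1^T(D+L\circ Z)\mathbf 1=\frac1n\Big(1+\sum_{i,j}q_{ij}(z_{jj}-z_{ij})\Big).
\]
Also $\sum_{i,j}q_{ij}(z_{ii}-z_{ji})=\tr LZ=n-1$. With $R_{ij}=z_{ii}+z_{jj}-z_{ij}-z_{ji}$, the limit is therefore
\begin{equation}\label{eq:lim}
\frac1n\Big(\sum_{i,j}q_{ij}R_{ij}-n+2\Big).
\end{equation}

Fix $i\ne j$. Subtract the $j$th column of $Z$ from the $i$th, and add a multiple of $\mathbf 1$ so that the resulting vector $\psi$ has $\psi_j=0$. Then $\psi_i=R_{ij}$, and $L\psi$ is the $i$th unit vector minus the $j$th. Thus
\begin{equation}\label{eq:R}
R_{ij}=\big(L(j)^{-1}\big)_{ii},
\end{equation}
where $L(j)$ is $L$ with row and column $j$ deleted. Consider the Markov chain with transition probabilities $q_{ij}/\pi_i$. By \eqref{eq:R}, $\pi_iR_{ij}$ is the expected number of visits to $i$ before the chain, started at $i$, reaches $j$. So $q_{ij}R_{ij}$ is the probability that it first enters $j$ along the arc $(i,j)$.

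Now run the chain once, from any vertex. Almost surely it visits every vertex infinitely often. Put $(i,j)$ in $H$ if, after the first visit to $i$, the next visit to $j$ is made along the arc $(i,j)$. By the strong Markov property this has probability $q_{ij}R_{ij}$. Hence $\mathbb E\,e(H)=\sum q_{ij}R_{ij}$.

Let $S$ be a nonempty proper subset of $N$, and let $(i,j)$ be the first step of the chain from $S$ to its complement. From the first visit to $i$ until this step, the chain stays in $S$ and so avoids $j$. Therefore $(i,j)\in H$. Every such $S$ is left by an arc of $H$, so $H$ is strong and spanning. This proves the formula and the lower bound $(m-n+2)/n$.

If $q^0$ is a circulation whose support is a strong spanning subdigraph of $\Gamma$ with $m$ arcs, then $e(H)=m$ almost surely, and the lower bound is attained. Let $q^1$ be a circulation with support $\Gamma$. By \eqref{eq:lim} and \eqref{eq:R}, the value for $q^0+\varepsilon q^1$ tends to the value for $q^0$ as $\varepsilon\downarrow0$.
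\end{proof}

\begin{corollary}\label{cor:up}
For every digraph $\Gamma$ on $N$,
\[
\gamma(\Gamma)\le\gamma_+(\Gamma):=\min_H\frac{e(H)-v(H)+2}{v(H)},
\]
where $H$ runs over all strong subdigraphs of $\Gamma$, single vertices included.
\end{corollary}

\begin{proof}
For a single vertex the ratio is $1$, which is attained by $A=I$. For any other $H$, apply Theorem \ref{th:sing} to $H$ and take the direct sum with an identity matrix.
\end{proof}

\section{Best constants for matrices with a given graph}

The bounds \eqref{eq:FM} and \eqref{eq:Xi} take no account of the zero entries of $A$. Combining Sections 3 and 4 gives best constants when the graph is restricted.

\begin{theorem}\label{th:nl}
Let $2\le\ell\le n$. Over all $A\in\mathcal M_n$ whose undirected graph has no cycle longer than $\ell$, the infimum of $\tau(A\circ A^{-1})$ is the number $\gamma_{n,\ell}$ in \eqref{eq:nl}.
\end{theorem}

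\begin{proof}
Two cycles of length $\ell$ in the same block must meet. For $\ell=2$ this holds because every block is a bridge. For $\ell\ge3$, suppose that they are disjoint. By Menger's theorem they are joined by two disjoint undirected paths. These paths and the longer part of each cycle form an undirected cycle of length at least $\ell+2$, a contradiction.

It follows that any $k\ge1$ cycles in one block cover at most $k(\ell-1)+1$ vertices: if a longest one is listed first, each of the others adds at most $\ell-1$. Now let $\mathcal F$ be a linked family of $k$ cycles, and group its members by blocks. The groups can be ordered so that each one after the first shares a vertex with an earlier group. So again $|V(\mathcal F)|\le k(\ell-1)+1$. Since $(k+1)/(k(\ell-1)+1)$ is nonincreasing in $k$, Theorem \ref{th:main} gives
\[
\tau(A\circ A^{-1})\ge\min_{k\ge1}\frac{k+1}{\min\{n,\,k(\ell-1)+1\}}=\gamma_{n,\ell}.
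\]

For the reverse inequality, let $H$ consist of $k$ cycles that share one vertex and are otherwise disjoint. Its ratio in Corollary \ref{cor:up} is $(k+1)/v(H)$. Taking $s$ cycles of length $\ell$ gives the first term in \eqref{eq:nl}. If $\ell-1$ divides $n-1$, this term is the smaller one. Otherwise one more cycle, of length $n-s(\ell-1)<\ell$, covers the remaining vertices and gives the second term.
\end{proof}

\begin{remark}
The same examples apply when only directed cycles are restricted. They show that the constant in \eqref{eq:dir} is best possible whenever $\ell-1$ divides $n-1$, and that $1/(\ell-1)$ is the best constant independent of $n$.
\end{remark}

\begin{theorem}\label{th:pattern}
Let $\Gamma$ be a digraph on $N$ with at least one cycle, and let $\ell$ be the length of its longest directed cycle. Then
\[
\max\Big\{\gamma_-(\Gamma),\ \frac1{\ell-1}\Big\}\le\gamma(\Gamma)\le\gamma_+(\Gamma)\le\frac2\ell .
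\]
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $\ell\ge2n/3$, then $\gamma(\Gamma)=2/\ell$.
\item[(b)] If every block $Q$ has a strong spanning subdigraph with at most $v(Q)+1$ arcs, then $\gamma(\Gamma)=\gamma_-(\Gamma)=\gamma_+(\Gamma)$. In particular, this holds if every block is Hamiltonian.
\end{enumerate}
\end{theorem}

\begin{proof}
The displayed inequalities follow from Theorem \ref{th:main} and Corollary \ref{cor:up}, the last one by taking $H$ to be a longest cycle.

In the definition of $\gamma_-$, a single cycle gives a ratio of at least $2/\ell$, and a larger family gives at least $3/n$. Hence
\begin{equation}\label{eq:23}
\gamma(\Gamma)\ge\min\{2/\ell,\ 3/n\},
\end{equation}
which proves (a).

For (b), let $\mathcal F$ attain $\gamma_-(\Gamma)$. In each block that contains exactly one member of $\mathcal F$, keep that cycle. In each block $Q$ that contains two or more, take a strong spanning subdigraph with at most $v(Q)+1$ arcs. The union $H$ of these strong pieces contains $V(\mathcal F)$. It is connected because $\mathcal F$ is linked, so it is strong. The pieces lie in different blocks, so the cyclomatic number $e-v+1$ is additive over them. Thus $e(H)-v(H)+1\le|\mathcal F|$, and $\gamma_+(\Gamma)\le\gamma_-(\Gamma)$.
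\end{proof}

\begin{corollary}
Let $n\ge3$. If $\Gamma$ has a Hamiltonian cycle, then $\gamma(\Gamma)=2/n$. Otherwise $\gamma(\Gamma)\ge2/(n-1)$. Consequently, deciding whether \eqref{eq:FM} is best possible for a given zero pattern is NP-complete.
\end{corollary}

\begin{proof}
If $\Gamma$ has no cycle, then $\gamma(\Gamma)=1$. Otherwise use Theorem \ref{th:pattern}(a) when $\ell=n$, and \eqref{eq:23} when $\ell\le n-1$. The decision problem is therefore the directed Hamiltonian cycle problem.
\end{proof}

\begin{remark}
Theorems \ref{th:sing} and \ref{th:pattern} suggest that $\gamma(\Gamma)=\gamma_+(\Gamma)$ for every digraph. We have not proved this in general. Nor have we proved that \eqref{eq:nl} holds for all $n$ and $\ell$ when only directed cycles are restricted.
\end{remark}

\end{document}
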